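\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\N}{\mathcal{N}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\hr}{\hat\rho}
\newcommand{\hs}{\hat\sigma}
\newcommand{\on}{^{\otimes n}}
\newcommand{\om}{^{\otimes m}}
\newcommand{\nm}[1]{\left\Vert #1\right\Vert}

\begin{document}
\title{\textbf{Regularized swiveled R\'enyi entropies}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The swiveled R\'enyi entropies of Dupuis and Wilde contain an optimization over
unitaries that commute with fixed operators. We ask what this optimization
achieves on many copies of a finite-dimensional system. We show that neither of
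the two swiveled relative entropy differences is additive, and we determine both
regularizations under the usual support condition. Each is given by the best
bound obtainable from H\"older's inequality, a $p\to q$ norm of the channel, and
the charges that the swivels conserve. The formula is single-letter for
measurement channels, and also for entanglement-breaking channels apart from the
sandwiched orders below one. For general channels the norm is regularized, and
this cannot be omitted. For positive definite states, we characterize when the
regularized quantities converge at $\alpha=1$, and we compute both one-sided
limits when the channel is entanglement breaking. For the conditional mutual
information with local swivels, we give the convergence criterion for positive
definite states and the Petz-type regularization for generic classical states.
The main tool is an exact asymptotic formula for any finite chain of completely
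positive maps joined by swivels.
\end{abstract}

\section{Introduction}

When R\'enyi generalized the Shannon entropy \cite{R61}, he kept the requirement
that information add over independent experiments. His divergence
\begin{equation}
D_\alpha(p\Vert q)\equiv\frac1{\alpha-1}\log\sum_xp(x)^\alpha q(x)^{1-\alpha}
\end{equation}
satisfies $D_\alpha(p\on\Vert q\on)=nD_\alpha(p\Vert q)$, and this is how a
one-shot bound becomes an exponent for a memoryless source. The divergence is
also ordered in $\alpha$, and it tends to the relative entropy as $\alpha\to1$.

These three properties are harder to secure for the quantum relative entropy
difference
\begin{equation}
\Delta(\rho,\sigma,\N)\equiv D(\rho\Vert\sigma)-D(\N(\rho)\Vert\N(\sigma)),
\end{equation}
of which the conditional mutual information is a special case. The R\'enyi
versions in \cite{BSW15,SBW15} are additive and convergent, but their ordering
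was left there as a conjecture. Dupuis and Wilde \cite{DW16} obtained ordered
families by inserting \emph{swivels}, which are unitaries commuting with $\sigma$
or with $\N(\sigma)$, and optimizing over them. The price was a jump at
$\alpha=1$, which left the use of these families in one-shot information theory
in doubt. Later work extended the ordering to arbitrary operator products
\cite{W16} and replaced the optimization in recovery bounds by an average over
the rotations $\sigma^{it}$ \cite{JRSWW18,SBT17}. Recently, additive, ordered and
convergent R\'enyi conditional mutual informations have been constructed by other
means \cite{RAW26,GBT26}.

As far as we know, it has not been asked what the swivels do to additivity. The
rotations $\sigma^{it}$ factorize over copies, so the issue does not arise for
them. A general swivel is different. The operator $\sigma\on$ has only
polynomially many distinct eigenvalues, and a swivel acts freely on each of its
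exponentially large eigenspaces. This leads to our question: \emph{what is a
swiveled R\'enyi entropy per copy, in the limit of many copies?} At order one
half, this asks for the exact exponent of the fidelity of the best swiveled Petz
recovery map.

Our answer draws on several earlier ideas. That collective unitaries can
outperform single-copy ones is the difference between passivity and complete
passivity \cite{PW78}. Energy and entropy govern the asymptotic conversion of
states by energy-preserving unitaries \cite{SOF17}, Schatten norms govern
asymptotic embedding problems \cite{Ku03}, and classical hypercontractivity
governs the spreading of sets in product spaces \cite{AG76}. Closest in form is
the theorem of Franks and Walter \cite{FW20}, which equates the growth rate of the
invariant part of a tensor power of a vector with an infimum over scalings. In our
problem, scalings and Schatten exponents must be optimized together, at every
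joint of a chain whose links are noisy maps.

\section{Summary of results}

The idea is easiest to see with a single swivel $V$ commuting with $\omega\on$.
Suppose that $S$ is positive definite and that $S\on$ commutes with all such $V$,
as happens for $S=\omega^t$. Then H\"older's inequality gives
\begin{equation}\label{eq:idea}
\nm{A\on VB\on}_p^{1/n}\le\nm{AS}_{p_1}\nm{S^{-1}B}_{p_2},
\qquad\frac1{p_1}+\frac1{p_2}=\frac1p .
\end{equation}
We prove that the best bound of this kind is attained asymptotically.
Theorem~\ref{thm:chain} establishes this for every finite chain of completely
positive maps, with $p\to q$ norms in the role of the Schatten norms.

Theorem~\ref{thm:rate} then gives the regularization of both swiveled relative
entropy differences, at all the orders for which \cite{DW16} proves them ordered,
whenever $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. The
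formula contains a regularized norm of the channel. Corollary~\ref{cor:single}
removes this regularization for measurement channels, and for
entanglement-breaking channels apart from the sandwiched orders below one.
Proposition~\ref{prop:needed} shows that it cannot be removed in general.
Additivity already fails for a classical channel on three letters, where
collective swivels raise the recovery fidelity per copy from $3/8$ to about
$0.427$. The regularization also depends on multiplicative relations among the
eigenvalues of $\sigma$.

For positive definite states, Theorem~\ref{thm:criterion} says exactly when the
regularized quantities converge at $\alpha=1$. In particular, $\N(\rho)$ must
commute with $\N(\sigma)$. If the channel is also entanglement breaking, then
Theorem~\ref{thm:jump} gives both one-sided limits. In these limits, a swivel
behaves like an arbitrary process that conserves charges and does not lower
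entropy.

Section~\ref{sec:prelim} fixes notation, Section~\ref{sec:chain} treats chains,
and Section~\ref{sec:delta} treats relative entropy differences.
Section~\ref{sec:cmi} concerns the conditional mutual information with local
swivels, for which we find the regularization only for the Petz family and
generic classical states. Section~\ref{sec:products} concerns the operator
products of \cite{W16}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum states and channels}

All Hilbert spaces are finite-dimensional, logarithms are natural, and powers of
a positive semi-definite operator are taken on its support. We use two sets of
hypotheses.

\begin{definition}\label{def:gen}
Let $\rho$ be a density operator, $\sigma$ a positive definite operator, and $\N$
a quantum channel with $\N(\sigma)$ positive definite. We write
$\hr\equiv\N(\rho)$ and $\hs\equiv\N(\sigma)$.
\end{definition}

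\noindent This covers every triple with
$\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, because restricting
to the supports of $\sigma$ and $\N(\sigma)$ does not change the swiveled
entropies.

\begin{definition}\label{def:pd}
Let $\rho$, $\sigma$, and $\N$ be as in Definition~\ref{def:gen}, with $\rho$,
and hence $\hr$, positive definite. We write $G\equiv\log\hr-\log\hs$.
\end{definition}

A completely positive (CP) map is \emph{entanglement breaking} if it has the form
$Z\mapsto\sum_k\Tr\{M_kZ\}R_k$ with $M_k,R_k\ge0$. A channel of this form with
$R_k=|k\rangle\langle k|$ for an orthonormal basis is a \emph{measurement
channel}. Classical channels are examples.

\subsection{Entropies and norms}

Let $H(\tau)\equiv-\Tr\{\tau\log\tau\}$ and
$D(\rho\Vert\sigma)\equiv\Tr\{\rho[\log\rho-\log\sigma]\}$. For
$p\in(0,\infty]$, let $\nm{\cdot}_p$ be the Schatten norm or quasi-norm, and for
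$p\ge1$ let $p'$ be the conjugate exponent. On positive operators,
$\nm{\cdot}_p$ is monotone and does not increase under compression. If
$0<\kappa\le\min\{1,p\}$, then $\nm{\cdot}_p^\kappa$ is subadditive, so
\begin{equation}\label{eq:sum}
\nm{Z_1+\dots+Z_N}_p\le N^{1/\kappa}\max_i\nm{Z_i}_p .
\end{equation}
For Hermitian $A$ and $B$, Araki's form of the Golden--Thompson inequality
\cite{A90} and the Gibbs variational principle give
\begin{equation}\label{eq:gibbs}
\log\nm{e^{A/2}e^Be^{A/2}}_p\ge\log\nm{e^{A+B}}_p
=\max_\tau\left[\Tr\{\tau(A+B)\}+H(\tau)/p\right],
\end{equation}
where $\tau$ ranges over states.

For a CP map $\Phi$ and $r,q\in(0,\infty]$, define
\begin{equation}
\nm\Phi_{r\to q}\equiv\max_{Z\ge0,\ \nm Z_r=1}\nm{\Phi(Z)}_q,\qquad
\nm\Phi^\reg_{r\to q}\equiv\sup_n\nm{\Phi\on}_{r\to q}^{1/n}.
\end{equation}
The supremum is a limit by supermultiplicativity, and it is finite by
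Lemma~\ref{lem:uniform} in Appendix~\ref{app:aux}. For $r,q\ge1$, duality gives
$\nm\Phi_{r\to q}=\nm{\Phi^\dag}_{q'\to r'}$. We write
$\Gamma_A(Z)\equiv AZA^\dag$ and $t_+\equiv\max\{t,0\}$. H\"older's inequality
and its equality case give
\begin{equation}\label{eq:kraus}
\nm{\Gamma_A}_{r\to q}=\nm{A^\dag A}_s,\qquad 1/s=(1/q-1/r)_+ .
\end{equation}

We use the minimax theorem \cite{S58} in the following form. A maximum over a
compact convex set may be exchanged with an infimum over a convex set, provided
that the objective is continuous and concave in the first variable and continuous
and affine in the second.

\subsection{Swivels and conserved charges}

Let $\omega=\sum_xx\,\Pi_x$ be positive definite, with $v$ distinct eigenvalues
$x$, and let $\mathbb V_\omega$ be the group of unitaries commuting with it. The
pinching $\mathcal E_\omega(Z)\equiv\sum_x\Pi_xZ\Pi_x$ is a uniform mixture of
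$v$ unitary conjugations, one of which is trivial. Hence, for $Z\ge0$ and a state
$\eta$ (see \cite{H02}),
\begin{equation}\label{eq:pinch}
Z\le v\,\mathcal E_\omega(Z),\qquad H(\mathcal E_\omega(\eta))\le H(\eta)+\log v .
\end{equation}

\begin{definition}
Let $\mathbb G_\omega$ be the multiplicative group generated by the eigenvalues
of $\omega$. A \emph{charge} of $\omega$ is an operator
$cI+\sum_x\phi(x)\Pi_x$, where $c\in\mathbb R$ and
$\phi:\mathbb G_\omega\to\mathbb R$ satisfies $\phi(xy)=\phi(x)+\phi(y)$. The
charges form a real vector space $\mathbb H_\omega$. The elements of
$\mathbb S_\omega\equiv\exp\mathbb H_\omega$ are the \emph{scalings} of $\omega$.
\end{definition}

The operator $\log\omega$ is always a charge. If $S=\exp(cI+\phi(\omega))$, then
$S\on=\exp(ncI+\phi(\omega\on))$, which commutes with all of
$\mathbb V_{\omega\on}$. Conversely, a homomorphism $\phi$ on
$\mathbb G_{\omega\on}$ extends to $\mathbb G_\omega$ by $x\mapsto\phi(x^n)/n$.
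Therefore
\begin{equation}\label{eq:power}
\mathbb S_{\omega\on}=\{S\on:S\in\mathbb S_\omega\}.
\end{equation}
We call $\omega$ \emph{non-resonant} if its eigenvalues $x_1,\dots,x_d$ are
simple and the numbers $\log(x_i/x_1)$, $i\ge2$, are linearly independent over
$\mathbb Q$. Almost every $\omega$ is non-resonant. In this case every Hermitian
operator commuting with $\omega$ is a charge, and the eigenspaces of $\omega\on$
are the type classes.

\subsection{Swiveled R\'enyi relative entropy differences}

We treat the two families of \cite[Definition~4]{DW16} together. The \emph{Petz
family} $\Delta'_\alpha$ has $\alpha\in[0,1)\cup(1,2]$, and for it we set $z=1$.
The \emph{sandwiched family} $\widetilde\Delta'_\alpha$ has
$\alpha\in[1/2,1)\cup(1,\infty]$, and for it we set $z=\alpha$. Let
$a\equiv(1-\alpha)/z$ and $b\equiv\alpha/z$, with $a=-1$ and $b=1$ at
$\alpha=\infty$, so that $a+b=1/z$. In both families the swiveled entropy is
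$-a^{-1}\log Q_1$, where
\begin{equation}\label{eq:Q1}
Q_1\equiv\max_{V\in\mathbb V_{\hs},\,W\in\mathbb V_\sigma}
\nm{\left(\hr^{a/2}V\hs^{-a/2}\otimes I_E\right)U\sigma^{a/2}W\rho^{b/2}}_{2z}^2
\end{equation}
and $U$ is an isometric extension of $\N$. With
\begin{equation}
X\equiv\hs^{-a/2}\hr^{a}\hs^{-a/2},\qquad Y\equiv\sigma^{a/2}\rho^b\sigma^{a/2},
\end{equation}
the polar decomposition of $\rho^{b/2}\sigma^{a/2}$ turns this into
\begin{equation}\label{eq:QXY}
Q_1=\max_{V,W}\nm{Y^{1/2}W^\dag\N^\dag(V^\dag XV)WY^{1/2}}_z .
\end{equation}

Let $Q_n$ be the same quantity for $(\rho\on,\sigma\on,\N\on)$. Product swivels
give $Q_{n+m}\ge Q_nQ_m$. Moreover, $Q_1>0$. Indeed, the operator in
\eqref{eq:Q1} is bilinear in $(V,W)$, the swivels span the commutants, and the
substitution $(V,W)=(\hs^{a/2},\sigma^{-a/2})$ gives a non-zero operator. By
Fekete's lemma we may define, for either family,
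\begin{equation}
Q_\infty\equiv\lim_{n\to\infty}Q_n^{1/n}=\sup_nQ_n^{1/n},\qquad
\Delta^\reg_\alpha\equiv-\frac1a\log Q_\infty .
\end{equation}
For the sandwiched family at $\alpha=1/2$, the number $Q_n$ is the largest
fidelity with which a swiveled Petz map recovers $\rho\on$ from $\hr\on$
\cite[Section~4.4]{DW16}.

\section{Swiveled chains of completely positive maps}\label{sec:chain}

Fix non-zero CP maps $\Phi_j:L(\mathcal H_{j-1})\to L(\mathcal H_j)$ for
$1\le j\le L$, positive definite operators $\omega_j$ on $\mathcal H_j$ for
$1\le j<L$, and exponents $r_0,r_L\in(0,\infty]$. Put
$\kappa\equiv\min\{1,r_0,r_L\}$ and
\begin{equation}
M_n\equiv\max_{V_j\in\mathbb V_{\omega_j\on}}
\nm{\Phi_L\on\circ\Gamma_{V_{L-1}}\circ\dots\circ\Gamma_{V_1}\circ\Phi_1\on}_{r_0\to r_L},
\qquad M_\infty\equiv\sup_nM_n^{1/n}.
\end{equation}

\begin{theorem}\label{thm:chain}
For every such chain,
\begin{equation}\label{eq:chain}
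M_\infty=\inf\prod_{j=1}^L
\nm{\Gamma_{S_j}\circ\Phi_j\circ\Gamma_{S_{j-1}^{-1}}}^\reg_{r_{j-1}\to r_j},
\end{equation}
where $S_0$ and $S_L$ are identities, and the infimum is over
$S_j\in\mathbb S_{\omega_j}$ and $r_j\in[\kappa,\infty]$ for $1\le j<L$.
\end{theorem}

The main step is a lower bound on $M_\infty$ with a loss that tensor powers will
remove. Let $\omega_0$ and $\omega_L$ be identities. For $0\le j\le L$, let $v_j$
be the number of distinct eigenvalues of $\omega_j$, and set
\begin{equation}
\ell_j\equiv1+\log_2\dim\mathcal H_j,\qquad c_j\equiv v_j(v_j\ell_j)^{1/\kappa}.
\end{equation}

\begin{lemma}\label{lem:oneshot}
Let $B$ be the infimum in \eqref{eq:chain} with each regularized norm replaced by
the single-copy norm. Then $B\le(c_0c_1\cdots c_L)^2M_\infty$.
\end{lemma}

\begin{proof}
We first reduce each norm to the action of a map on one projection. Duality then
produces a mixture of such actions in which the charges match at each joint.
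Finally, we realize that mixture by swivels on many copies.

\emph{Step 1: reduction to projections.} Fix $j$ and drop it from the notation.
Call a non-zero projection $P$ \emph{sharp} if $P\le\Pi_x$ for some eigenvalue
$x$ of $\omega$. Let $\lambda_k$ denote the $k$th largest eigenvalue. For $Z\ge0$
and $r\ge\kappa$, set
\begin{equation}
[Z]_r\equiv\max_{x,k}\ k^{1/r}\lambda_k(\Pi_xZ\Pi_x)\le\nm Z_r .
\end{equation}
In the range of $\Pi_x$, order the eigenvectors of $\Pi_xZ\Pi_x$ by decreasing
eigenvalue, and group together those with index in $[2^i,2^{i+1})$. The
projection $P$ onto this group has $\nm P_r\le2^{i/r}$, and the eigenvalues in
the group are at most $2^{-i/r}[Z]_r$. Together with \eqref{eq:pinch}, this gives
\begin{equation}\label{eq:flat}
Z\le v\,[Z]_r\sum_P\frac{P}{\nm P_r},
\end{equation}
where the sum has at most $v\ell$ sharp projections. By \eqref{eq:sum}, it
follows that $\nm Z_r\le c\,[Z]_r$. Now let
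$\Psi:L(\mathcal H_{j-1})\to L(\mathcal H_j)$ be CP. Using \eqref{eq:flat} and
\eqref{eq:sum} at its input and the last inequality at its output, we obtain for
$r,q\ge\kappa$ that
\begin{equation}\label{eq:weak}
\nm\Psi_{r\to q}\le c_{j-1}c_j\max_{P\text{ sharp}}\frac{[\Psi(P)]_q}{\nm P_r}.
\end{equation}

\emph{Step 2: duality.} A \emph{block} of $\Phi_j$ is a tuple $(x,k,x',k')$,
made of eigenvalues $x$ of $\omega_{j-1}$ and $x'$ of $\omega_j$ and two positive
integers, whose weight
\begin{equation}
w\equiv\max\left\{\lambda_{k'}\!\left(\Pi_{x'}\Phi_j(P)\Pi_{x'}\right):
P\le\Pi_x\text{ a projection of rank }k\right\}
\end{equation}
is positive. Each map has a finite, non-empty set of blocks. A \emph{path}
$\gamma$ is a choice of one block $(x_j,k_j,x'_j,k'_j)$, of weight $w_j$, for
each $j$. Consecutive blocks are not required to match.

Take $S_j=\exp(\phi_j(\omega_j)/2)$ for homomorphisms $\phi_j$, and write
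$u_j=1/r_j$. A scaling is a scalar on each eigenspace. Hence, applying
\eqref{eq:weak} to every factor,
\begin{equation}\label{eq:dual}
\log B\le2\sum_{j=0}^L\log c_j+\inf_{\phi,u}\max_\gamma
\left[h(\gamma)+\sum_{j=1}^{L-1}\left(\phi_j\!\left(\frac{x'_j}{x_{j+1}}\right)
+u_j\log\frac{k'_j}{k_{j+1}}\right)\right],
\end{equation}
where $u_j\in[0,1/\kappa]$ for $1\le j<L$, and
\begin{equation}
h(\gamma)\equiv\sum_{j=1}^L\log w_j+u_L\log k'_L-u_0\log k_1 .
\end{equation}
Replace the maximum over paths by a maximum over probability distributions $\mu$
on paths, and apply the minimax theorem. The infimum over $\phi$ is $-\infty$
unless $\mu$ is \emph{balanced}, meaning that
$\mathbb E_\mu\phi_j(x'_j/x_{j+1})=0$ for all $j$ and all $\phi_j$. For balanced
$\mu$, the infimum equals
\begin{equation}
\bar h(\mu)\equiv\mathbb E_\mu h(\gamma)
-\frac1\kappa\sum_{j=1}^{L-1}\left(\mathbb E_\mu\log\frac{k_{j+1}}{k'_j}\right)_+ .
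\end{equation}
If no distribution is balanced, then $B=0$ and we are done. Otherwise, note that
$\mathbb G_{\omega_j}$ is finitely generated and torsion-free, so it is a free
abelian group. Balance can be tested on its integer-valued coordinate functions.
The balanced distributions therefore form a rational polytope, in which rational
points are dense. Since $\bar h$ is continuous, it remains to show that
$\bar h(\mu)\le\log M_\infty$ for rational balanced $\mu$.

\emph{Step 3: construction of the swivels.} Choose $m$ such that $m\mu$ is
integer-valued, and assign each path $\gamma$ to $m\mu(\gamma)$ of the $m$
copies. A bar over $w_j$, $k_j$, $k'_j$, $x_j$ or $x'_j$ will denote the product
over copies. Tensoring the optimizers of the blocks gives projections $P_j$ and
$P'_j$, of ranks $\bar k_j$ and $\bar k'_j$, such that
\begin{equation}\label{eq:link}
\Pi'_j\,\Phi_j\om(P_j)\,\Pi'_j\ge\bar w_jP'_j .
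\end{equation}
Here $\Pi'_j\ge P'_j$ is a tensor product of spectral projections of $\omega_j$.
Balance with $\phi_j=\log$ gives $\bar x'_j=\bar x_{j+1}$. Thus $P'_j$ and
$P_{j+1}$ lie in the same eigenspace of $\omega_j\om$.

Split $P_{j+1}$ into $N_j\equiv\lceil\bar k_{j+1}/\bar k'_j\rceil$ projections of
rank at most $\bar k'_j$. Each of them is dominated by $VP'_jV^\dag$ for some
swivel $V$. The reflection $R=2\Pi'_j-I$ is also a swivel, and
$\Pi'_jZ\Pi'_j\le Z+RZR$ for $Z\ge0$. So there is a list of $2N_j$ swivels with
\begin{equation}
\sum_{V_j}\Gamma_{V_j}\!\left(\Phi_j\om(P_j)\right)\ge\bar w_jP_{j+1}.
\end{equation}
Composing these inequalities yields
\begin{equation}
\sum_{V_1,\dots,V_{L-1}}
\left(\Phi_L\om\circ\Gamma_{V_{L-1}}\circ\dots\circ\Gamma_{V_1}\circ\Phi_1\om\right)(P_1)
\ge\bar w_1\cdots\bar w_{L-1}\Phi_L\om(P_L).
\end{equation}
Take the $r_L$-norm, using \eqref{eq:sum} on the left and \eqref{eq:link} on the
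right:
\begin{equation}
\Bigg(\prod_{j=1}^{L-1}2N_j\Bigg)^{1/\kappa}M_m\,(\bar k_1)^{u_0}
\ge\bar w_1\cdots\bar w_L\,(\bar k'_L)^{u_L}.
\end{equation}
Since $2N_j\le4\max\{1,\bar k_{j+1}/\bar k'_j\}$, this implies
$\log M_m\ge m\bar h(\mu)-(L-1)\kappa^{-1}\log4$. Divide by $m$ and let
$m\to\infty$ through admissible values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chain}]
Every swivel satisfies $V_j=(S_j^{-1})\on V_jS_j\on$. Insert this identity at
each joint. Submultiplicativity under composition and unitary invariance then
give ``$\le$'' in \eqref{eq:chain}.

For the converse, apply Lemma~\ref{lem:oneshot} to the maps $\Phi_j\on$ and the
operators $\omega_j\on$. The constants $c_j$ now grow polynomially in $n$, and
$M_\infty$ is replaced by $\sup_mM_{nm}^{1/m}\le M_\infty^n$. By
\eqref{eq:power}, the scalings are still tensor powers. Hence
\begin{equation}
\inf_{S_j,r_j}\prod_{j=1}^L
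\nm{\left(\Gamma_{S_j}\circ\Phi_j\circ\Gamma_{S_{j-1}^{-1}}\right)\on}_{r_{j-1}\to r_j}^{1/n}
\le(1+o(1))M_\infty .
\end{equation}
By Lemma~\ref{lem:uniform}, the ratio of each factor to its regularization tends
to one along $n=2^k$, uniformly in the scalings and exponents. This proves
``$\ge$''.
\end{proof}

\section{Regularized swiveled relative entropy differences}\label{sec:delta}

We can now answer the question from the introduction.

\begin{theorem}\label{thm:rate}
Let $\rho$, $\sigma$, and $\N$ be as in Definition~\ref{def:gen}. For both
families,
\begin{equation}\label{eq:rate}
\Delta^\reg_\alpha=-\frac1a\log\inf\left[\nm{SXS}_r\,
\nm{\Gamma_T\circ\N^\dag\circ\Gamma_{S^{-1}}}^\reg_{r\to q}\,
\nm{T^{-1}YT^{-1}}_s\right].
\end{equation}
The infimum is over $S\in\mathbb S_{\hs}$, $T\in\mathbb S_\sigma$,
$r\in[\min\{1,z\},\infty]$, and $q,s\in[z,\infty]$ with $1/q+1/s=1/z$.
\end{theorem}

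\begin{proof}
By \eqref{eq:QXY}, we have $Q_n=M_n$ for the chain
\begin{equation}
\mathcal H_0=\mathbb C,\quad\Phi_1(t)=tX,\quad\Phi_2=\N^\dag,\quad
\Phi_3=\Gamma_{Y^{1/2}},\quad\omega_1=\hs,\quad\omega_2=\sigma,
\end{equation}
with $r_0=\infty$ and $r_3=z$. Apply Theorem~\ref{thm:chain} with $r_1=r$ and
$r_2=q$, and evaluate the last factor by \eqref{eq:kraus}. If $q<z$, then raising
$q$ to $z$ leaves the last factor unchanged and does not increase the middle one.
So we may assume $q\ge z$.
\end{proof}

\subsection{Reduction to a single-letter formula}

\begin{corollary}\label{cor:single}
The regularized norm in \eqref{eq:rate} may be replaced by the single-copy norm
if $\N$ is entanglement breaking and $z\ge1$, or if $\N$ is a measurement
channel.
\end{corollary}

\begin{proof}
The map $\Psi=\Gamma_T\circ\N^\dag\circ\Gamma_{S^{-1}}$ is entanglement breaking.
If $z\ge1$, then $r,q\ge1$ and Lemma~\ref{lem:mult}(i) applies.

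For a measurement channel, $\hs$ and $S$ are diagonal, so $\Psi\on(Z)$ depends
only on the diagonal of $Z$. Every state has the same diagonal as some pure
state. Hence $\nm{\Psi\on}_{r\to q}=\nm{\Psi\on}_{1\to q}$ for $r<1$. Since also
$\nm{SXS}_r\ge\nm{SXS}_1$ for $r<1$, both versions of the infimum can be
restricted to $r\ge1$. The two parts of Lemma~\ref{lem:mult} then cover all $q$.
\end{proof}

\subsection{Failure of additivity}

Suppose that $\sigma=I$, that $\N(I)=cI$, and that $\rho$ is pure. Consider the
sandwiched family at $\alpha=1/2$ or the Petz family at $\alpha=0$. In both
cases,
\begin{equation}\label{eq:unital1}
Q_1=\frac1c\max_{V,\psi}\Tr\{V^\dag\hr V\N(\psi)\},
\end{equation}
with $V$ any unitary and $\psi$ any pure state. In \eqref{eq:rate} the scalings
are scalars and cancel, and the last factor is one, so $q=\infty$ is optimal. The
$r\to\infty$ norm is attained on pure states for all $r\le1$, so we may take
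$r\ge1$. Duality gives
\begin{equation}\label{eq:unital}
Q_\infty=\frac1c\min_{1\le r\le\infty}\nm\hr_r\nm\N^\reg_{1\to r'} ,
\end{equation}
where the minimum is attained by the continuity in Lemma~\ref{lem:uniform}.

For example, let $\N$ be the doubly stochastic classical channel with output
distributions $(\frac12,\frac14,\frac14)$, $(\frac12,\frac14,\frac14)$ and
$(0,\frac12,\frac12)$, and let $\rho$ be the first input letter. Then $Q_1=3/8$,
which the Petz map attains without swivels. On two copies, align the four largest
eigenvalues of $\hr^{\otimes2}$ with the support of
$(0,\frac12,\frac12)^{\otimes2}$. This gives $Q_2\ge5/32>Q_1^2$, so neither family
is additive. Since $\nm\N^\reg_{1\to r'}=2^{-1/r}$, the exact value per copy is
\begin{equation}
Q_\infty=\frac12\min_{r\ge1}\left(\frac12+2^{-r}\right)^{1/r}\approx0.427 .
\end{equation}

The charges make the regularization sensitive to the arithmetic of the spectrum,
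even when the spectrum is simple. Let $\N$ be the identity on a qutrit, and let
$\rho=\operatorname{diag}(\frac14,\frac12,\frac14)$,
$\sigma=\operatorname{diag}(1,2,t)$ and $\alpha=\infty$. Then
\begin{equation}
Q_n=\max_{V\in\mathbb V_{\sigma\on}}\nm{(\rho^{-1/2})\on V(\rho^{1/2})\on}_\infty^2\le2^n .
\end{equation}
If $\sigma$ is non-resonant, then $\rho\in\mathbb S_\sigma$ and
$\Delta^\reg_\infty=0$. At $t=4$ we still have $Q_1=1$, but exchanging
$|11\rangle$ with $|02\rangle$ is a swivel. It gives $Q_2=4$, so
$\Delta^\reg_\infty=\log2$.

For general channels, the additivity question contains the multiplicativity
problem for output purity.

\begin{proposition}\label{prop:needed}
For every channel $\mathcal M$, there is a triple as in Definition~\ref{def:gen}
with the following properties at sandwiched order $1/2$. The infimum in
\eqref{eq:rate}, taken with the single-copy norm, equals $Q_1$. Moreover,
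$Q_\infty=Q_1$ if and only if
$\nm{\mathcal M}^\reg_{1\to2}=\nm{\mathcal M}_{1\to2}$. Consequently,
\eqref{eq:rate} is false in general without the regularization.
\end{proposition}

\begin{proof}
Let $\mathcal M'=\mathcal M(\cdot)\otimes\operatorname{diag}(\frac23,\frac13)$,
and let $U_x$ be the Weyl unitaries on its output, with $U_0=I$. Add a control
register to the input and set
\begin{equation}
\N(\xi)=\sum_xU_x\mathcal M'(\langle x|\xi|x\rangle)U_x^\dag .
\end{equation}
Then $\N(I)=cI$ for some $c>0$. Every output of $\N\on$ is a mixture of rotated
outputs of $(\mathcal M')\on$, so
$\nm{\N\on}_{1\to2}=(5/9)^{n/2}\nm{\mathcal M\on}_{1\to2}$.

Take $\sigma=I$ and $\rho=|0\rangle\langle0|\otimes\psi$, where $\psi$ is a pure
state maximizing $\nm{\mathcal M(\psi)}_2$. Then $\nm\hr_2=\nm\N_{1\to2}$, and
the Cauchy--Schwarz inequality in \eqref{eq:unital1} gives $cQ_1=\nm\hr_2^2$. For
every $r\ge1$,
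\begin{equation}
\nm\hr_r\nm\N^\reg_{1\to r'}\ge\nm\hr_r\nm\N_{1\to r'}
\ge\nm\hr_r\nm\hr_{r'}\ge\nm\hr_2^2 .
\end{equation}
The last two inequalities are equalities at $r=2$. The last one is strict for
$r\ne2$, because $\hr$ has two distinct non-zero eigenvalues. Both properties now
follow from \eqref{eq:unital}. Channels with
$\nm{\mathcal M^{\otimes2}}_{1\to2}>\nm{\mathcal M}_{1\to2}^2$ exist by
\cite{HW08} and the direct sum construction of \cite{FW07}.
\end{proof}

\subsection{Behavior around $\alpha=1$}

For states $\xi$ and $\eta$, write $\xi\sim_\omega\eta$ if
$\Tr\{\xi K\}=\Tr\{\eta K\}$ for every charge $K\in\mathbb H_\omega$.

\begin{definition}\label{def:acc}
Let $\rho$, $\sigma$, and $\N$ be as in Definition~\ref{def:pd}. An output state
$\tau$ is \emph{accessible} if there is a probability measure $\mu$ on input
states $\xi$, with mean $\bar\xi$, such that
\begin{equation}\label{eq:acc}
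\bar\xi\sim_\sigma\rho,\qquad\mathbb E_\mu H(\xi)\ge H(\rho),\qquad
\tau\sim_{\hs}\N(\bar\xi),\qquad H(\tau)\ge\mathbb E_\mu H(\N(\xi)).
\end{equation}
Let $\Delta_-$ and $\Delta_+$ be the minimum and the maximum of
$D(\rho\Vert\sigma)-\Tr\{\tau G\}$ over the compact set of accessible states.
\end{definition}

The state $\hr$ is accessible, so
$\Delta_-\le\Delta(\rho,\sigma,\N)\le\Delta_+$.

\begin{theorem}\label{thm:jump}
Let $\rho$, $\sigma$, and $\N$ be as in Definition~\ref{def:pd}. For both
families, $\Delta^\reg_\alpha\le\Delta_-$ when $\alpha<1$, and
$\Delta^\reg_\alpha\ge\Delta_+$ when $\alpha>1$. If $\N$ is entanglement
breaking, then
\begin{equation}\label{eq:limits}
\lim_{\alpha\nearrow1}\Delta^\reg_\alpha=\Delta_-,\qquad
\lim_{\alpha\searrow1}\Delta^\reg_\alpha=\Delta_+ .
\end{equation}
\end{theorem}

\begin{proof}
In \eqref{eq:rate}, write $S=e^{J/2}$, $T=e^{K/2}$, and
$\Psi=\Gamma_T\circ\N^\dag\circ\Gamma_{S^{-1}}$. We claim that all output states
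$\tau$ and input states $\xi$ satisfy
\begin{align}
\log\nm{SXS}_r&\ge\Tr\{\tau(J+aG)\}+H(\tau)/r,\label{eq:l1}\\
\log\nm\Psi^\reg_{r\to q}&\ge\Tr\{\xi K\}-\Tr\{\N(\xi)J\}+H(\xi)/q-H(\N(\xi))/r,\label{eq:l2}\\
\log\nm{T^{-1}YT^{-1}}_s&\ge-aD(\rho\Vert\sigma)-\Tr\{\rho K\}-H(\rho)/q.\label{eq:l3}
\end{align}
Since $J$ commutes with $\hs$ and $K$ with $\sigma$, the first and third
inequalities are instances of \eqref{eq:gibbs}. For the third, use the test state
$\rho$ and the identity $1/s-b=a-1/q$.

For \eqref{eq:l2}, we may assume by continuity that $\xi$ is positive definite.
Let $\eta_n=\mathcal E_{\hs\on}(\N(\xi)\on)$ and $Z=\eta_n^{1/r}$. Then
$\nm Z_r=1$, and $Z$ commutes with $S\on$. Apply \eqref{eq:gibbs} with the test
state $\xi\on$, and then the operator Jensen inequality for the logarithm and the
unital map $(\N^\dag)\on$:
\begin{align}
\log\nm{\Psi\on(Z)}_q
&\ge n\Tr\{\xi K\}+nH(\xi)/q+\Tr\left\{\N(\xi)\on\log\left[(e^{-J})\on Z\right]\right\}\\
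&=n\Tr\{\xi K\}+nH(\xi)/q-n\Tr\{\N(\xi)J\}-H(\eta_n)/r .
\end{align}
By \eqref{eq:pinch}, $H(\eta_n)\le nH(\N(\xi))+O(\log n)$, and \eqref{eq:l2}
follows.

Now let $\tau$ be accessible. Average \eqref{eq:l2} over $\mu$, and add
\eqref{eq:l1} and \eqref{eq:l3}. By \eqref{eq:acc}, the terms in $J$ and $K$
cancel, and the coefficients of $1/r$ and $1/q$ are non-negative.
Theorem~\ref{thm:rate} therefore gives
\begin{equation}
\log Q_\infty\ge a\left[\Tr\{\tau G\}-D(\rho\Vert\sigma)\right].
\end{equation}
Dividing by $-a$ proves the two bounds. The matching estimates needed for
\eqref{eq:limits} are in Appendix~\ref{app:taylor}.
\end{proof}

These bounds are enough to decide convergence for every channel.

\begin{theorem}\label{thm:criterion}
Let $\rho$, $\sigma$, and $\N$ be as in Definition~\ref{def:pd}. For either
family, $\lim_{\alpha\to1}\Delta^\reg_\alpha$ exists if and only if both of the
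following hold:
\begin{enumerate}
\item[(i)] $\log\hr$ is a charge of $\hs$;
\item[(ii)] at least one of $\log\rho$ and $\N^\dag(G)$ is a charge of $\sigma$.
\end{enumerate}
In that case the limit is $\Delta(\rho,\sigma,\N)$.
\end{theorem}

\begin{proof}
We begin with an observation. Let $\eta$ be a positive definite state and $A$ a
Hermitian operator. Suppose that $\Tr\{\xi A\}$ is constant on the states
$\xi\sim_\omega\eta$ with $H(\xi)\ge H(\eta)$. Then $\log\eta$ or $A$ lies in
$\mathbb H_\omega$. Indeed, if $\log\eta\notin\mathbb H_\omega$, then the
Hermitian operators $Z\in\mathbb H_\omega^\perp$ with $\Tr\{Z\log\eta\}<0$ form
an open half-space of $\mathbb H_\omega^\perp$. Each such $Z$ is traceless, and
$\eta+tZ$ is an admissible state for small $t>0$. So $\Tr\{ZA\}=0$ on this
half-space, and hence on all of $\mathbb H_\omega^\perp$.

If the limit exists, then $\Delta_-=\Delta_+$ by Theorem~\ref{thm:jump}, so
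$\Tr\{\tau G\}$ is constant on accessible states. Take $\mu$ concentrated at
$\rho$. The observation shows that $\log\hr$ or $G$ lies in $\mathbb H_{\hs}$.
Either alternative gives (i), since $\log\hs\in\mathbb H_{\hs}$. Next take $\mu$
concentrated at a state $\xi\sim_\sigma\rho$ with $H(\xi)\ge H(\rho)$, and take
$\tau=\N(\xi)$. The observation now gives (ii).

Conversely, (i) implies that $X=e^{aG}\in\mathbb S_{\hs}$, so the swivel $V$
drops out of $Q_n$. If $\log\rho\in\mathbb H_\sigma$, then
$Y\in\mathbb S_\sigma$, and $W$ drops out too. Suppose instead that
$K\equiv\N^\dag(G)\in\mathbb H_\sigma$. Since $\N^\dag(X)=e^{aK}+O(a^2)$, there
is a constant $C$ such that
$e^{-Ca^2}e^{aK}\le\N^\dag(X)\le e^{Ca^2}e^{aK}$ for small $a$. Every swivel $W$
commutes with $(e^{aK})\on$, so
\begin{equation}
W^\dag\N^\dag(X)\on W\le e^{2nCa^2}\N^\dag(X)\on .
\end{equation}
In both cases, $\Delta^\reg_\alpha$ is within $O(|a|)$ of the quantity obtained
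with trivial swivels. That quantity converges to $\Delta(\rho,\sigma,\N)$
\cite{SBW15}.
\end{proof}

If $\sigma$ and $\hs$ are non-resonant, then the criterion says that $\hr$
commutes with $\hs$, and that $\sigma$ commutes with $\rho$ or with $\N^\dag(G)$.

\section{Regularized swiveled conditional mutual information}\label{sec:cmi}

The conditional mutual information is
$I(A;B|C)_\rho=\Delta(\rho_{ABC},\rho_{AC}\otimes I_B,\Tr_A)$.
Section~\ref{sec:delta} applies to this triple, with swivels that may act on $B$.
In \cite[Definition~13]{DW16}, however, the swivels act only on $C$ and on $AC$:
\begin{equation}\label{eq:local}
Q_1^{\mathrm{loc}}\equiv\max_{V\in\mathbb V_{\rho_C},\,W\in\mathbb V_{\rho_{AC}}}
\nm{\rho_{BC}^{a/2}V\rho_C^{-a/2}\rho_{AC}^{a/2}W\rho_{ABC}^{b/2}}_{2z}^2 .
\end{equation}
This is a different quantity, and Theorem~\ref{thm:chain} does not cover it. For
positive definite $\rho_{ABC}$, define $Q_n^{\mathrm{loc}}$ and
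$Q_\infty^{\mathrm{loc}}$ as before, and set
$I^\reg_\alpha\equiv-a^{-1}\log Q_\infty^{\mathrm{loc}}$.

\begin{proposition}
Let $\rho_{ABC}$ be positive definite. For both families,
\begin{equation}\label{eq:cmijump}
\liminf_{\alpha\searrow1}I^\reg_\alpha\ge I(A;B|C)_\rho
+D(\rho_{BC}\Vert\rho_B\otimes\rho_C)+D(\rho_B\otimes\rho_C\Vert\rho_{BC}).
\end{equation}
The limit of $I^\reg_\alpha$ as $\alpha\to1$ exists if and only if
$\rho_{BC}=\rho_B\otimes\rho_C$, and then it equals $I(A;B|C)_\rho$.
\end{proposition}

\begin{proof}
For a positive definite triple, a fixed swivel $V$, and $W=I$, both R\'enyi
expressions converge as $\alpha\to1$ to
$D(\rho\Vert\sigma)-\Tr\{\hr[\log(V^\dag\hr V)-\log\hs]\}$
\cite[proof of Proposition~5]{DW16}. Use two copies, and let $V$ swap the two
systems $C$. Half of this limit is
\begin{equation}
I(A;B|C)_\rho+\Tr\{(\rho_{BC}-\rho_B\otimes\rho_C)\log\rho_{BC}\},
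\end{equation}
which is the right-hand side of \eqref{eq:cmijump}. A particular swivel bounds
$I^\reg_\alpha$ from below when $\alpha>1$, so \eqref{eq:cmijump} follows.

For $\alpha<1$, trivial swivels give
$\limsup_{\alpha\nearrow1}I^\reg_\alpha\le I(A;B|C)_\rho$. Thus convergence
forces $\rho_{BC}=\rho_B\otimes\rho_C$. If this holds, then on any number of
copies both swivels can be moved to the left in \eqref{eq:local} and removed.
Then $I^\reg_\alpha$ is the Petz or sandwiched divergence of $\rho_{ABC}$ from
$\rho_B\otimes\rho_{AC}$, which tends to $I(AC;B)_\rho=I(A;B|C)_\rho$.
\end{proof}

So local swivels matter even for commuting states, because they can permute the
copies of $AC$ relative to those of $B$. For generic classical states, such
permutations are optimal.

\begin{proposition}
Let $\rho_{ABC}$ be diagonal in a product basis, with entries $p(x,y,c)>0$, and
let $\rho_{AC}$ and $\rho_C$ be non-resonant. For the Petz family,
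\begin{equation}\label{eq:classical}
I^\reg_\alpha=\frac1{\alpha-1}\log\inf_f\sum_{x,c}p(x,c)\max_{c'}
\left[e^{f(c')-f(c)}\sum_yp(y|x,c)^\alpha p(y|c')^{1-\alpha}\right],
\end{equation}
where $f$ ranges over real functions on the alphabet of $C$.
\end{proposition}

\begin{proof}
Let $m(x,c,c')$ denote the sum over $y$. Expanding the $2$-norm gives
\begin{equation}
Q_n^{\mathrm{loc}}=\max_{V,W}\sum_{\mathbf x,\mathbf c,\mathbf c'}
p\on(\mathbf x,\mathbf c)\,\Lambda(\mathbf c'|\mathbf x,\mathbf c)\prod_{i=1}^nm(x_i,c_i,c'_i),
\end{equation}
where $\Lambda$ is the matrix of transition probabilities of the channel
$\Gamma_V\circ\Tr_{A^n}\circ\Gamma_W$ in the product basis. By non-resonance,
$\Lambda$ vanishes unless $\mathbf c'$ and $\mathbf c$ have the same type. We may
therefore insert the factors $e^{f(c'_i)-f(c_i)}$, which shows that
$Q_\infty^{\mathrm{loc}}$ is at most the infimum in \eqref{eq:classical}.

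Conversely, let $(\mathbf x,\mathbf c,\mathbf c')$ have a joint type $\pi$ whose
$c$ and $c'$ marginals agree, and let $P$ be its $(x,c)$ marginal. Choose
$\mathbf x'$ such that $(\mathbf x',\mathbf c')$ also has type $P$. The pairs of
strings with the same joint type as
$((\mathbf x,\mathbf c),(\mathbf x',\mathbf c'))$ form a regular bipartite graph
on two copies of the type class of $P$. Such a graph has a perfect matching. Take
$W$ to be the resulting permutation, extended by the identity, and take $V=I$.
The type class has probability $\exp(-nD(P\Vert p_{AC})+O(\log n))$. Letting $n$
grow, and using the density of rational $\pi$, we get
\begin{equation}
\log Q_\infty^{\mathrm{loc}}\ge\max_\pi\inf_f
\left\{-D(P\Vert p_{AC})+\mathbb E_\pi\left[\log m(x,c,c')+f(c')-f(c)\right]\right\}.
\end{equation}
Here $\pi$ ranges over all distributions, since the infimum enforces the marginal
condition. The minimax theorem and the Gibbs variational principle turn the
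right-hand side into the logarithm of the infimum in \eqref{eq:classical}.
\end{proof}

\section{Regularization of trace quantities}\label{sec:products}

For the swiveled operator products studied in \cite{W16},
Theorem~\ref{thm:chain} gives a single-letter answer at every length.

\begin{corollary}
Let $C_1,\dots,C_L$ be positive definite operators on one space, and let
$p\in(0,\infty]$. Then
\begin{equation}\label{eq:products}
\lim_{n\to\infty}\max_{V_j\in\mathbb V_{C_j\on}}
\nm{C_1\on V_1C_2\on\cdots V_{L-1}C_L\on}_p^{1/n}
=\inf\prod_{j=1}^L\nm{S_{j-1}^{-1}C_jS_j}_{p_j},
\end{equation}
where $S_0=S_L=I$, and the infimum is over $S_j\in\mathbb S_{C_j}$ for $1\le j<L$
and over $p_j\in(0,\infty]$ with $\sum_j1/p_j=1/p$.
\end{corollary}

\begin{proof}
The limit exists by Fekete's lemma, and ``$\le$'' follows as in \eqref{eq:idea}.
Apply Theorem~\ref{thm:chain} with $\Phi_j=\Gamma_{C_j}$, $\omega_j=C_j$,
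$r_0=\infty$ and $r_L=p/2$. By \eqref{eq:kraus}, the left-hand side of
\eqref{eq:products} is an infimum of products of the stated form, with
$2/p_j=(1/r_j-1/r_{j-1})_+$. These exponents satisfy $\sum_j1/p_j\ge1/p$. Raising
them until equality holds does not increase the product, which proves ``$\ge$''.
\end{proof}

The trace quantity of \cite[Section~7]{DW16} is the $z$th power of
\eqref{eq:QXY}, with $z=p/2$, $a=2/p$, and $\sigma^a$ in place of $Y$. The proof
of Theorem~\ref{thm:rate} applies to it unchanged.

\section{Conclusion}

On many copies, the swivels in a chain of CP maps are limited only by the charges
they conserve and by the unitary invariance of the Schatten norms. This determines
the regularized swiveled relative entropy differences, including the exponent of
swiveled Petz recovery. It also sharpens the reservation expressed in \cite{DW16}
about their use in one-shot information theory. For positive definite states,
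their values per copy tend to the von Neumann quantity from both sides only in the
cases listed in Theorem~\ref{thm:criterion}.

Two questions remain. We have not computed the one-sided limits at $\alpha=1$ for
general channels, for which Theorem~\ref{thm:jump} gives only bounds. We have also
not found the regularization of \eqref{eq:local} for general quantum states, where
the system $B$ bypasses the swivels.

\appendix

\section{Auxiliary lemmas and proofs}\label{app:aux}

\begin{lemma}\label{lem:uniform}
Fix input and output dimensions $d,d'$ and a number $\kappa\in(0,1]$. Then
$\nm\Phi^\reg_{r\to q}$ is finite and is continuous in $(1/r,1/q)$. Moreover,
there are numbers $\varepsilon_k\to0$ such that, with $n=2^k$,
\begin{equation}
\nm\Phi^\reg_{r\to q}\le(1+\varepsilon_k)\nm{\Phi\on}_{r\to q}^{1/n}
\end{equation}
for all CP maps $\Phi$ with these dimensions and all $r,q\in[\kappa,\infty]$.
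\end{lemma}

\begin{proof}
Every such map has the form $\Phi_A(Z)=A(Z\otimes I_{dd'})A^\dag$. The function
\begin{equation}
g(A)\equiv\nm{\Phi_A}_{r\to q}^{\kappa/2}
=\max_{Z\ge0,\ \nm Z_r=1}\nm{A(Z^{1/2}\otimes I)}_{2q}^\kappa
\end{equation}
is subadditive in $A$. We use the same symbol in all dimensions, and put
$g_\infty(A)\equiv\sup_ng(A\on)^{1/n}$. If $E$ is a matrix unit, then
$g(E\otimes A')\le g(A')$, because compression does not increase $\nm Z_r$.
Expanding a perturbation $B$ in matrix units, with coefficients $B_\iota$, we
find that
\begin{equation}
g\left((A+B)\on\right)\le\sum_{i=0}^n\binom ni
\Big(\sum_\iota|B_\iota|^\kappa\Big)^ig_\infty(A)^{n-i}.
\end{equation}
Thus $g_\infty(A+B)\le g_\infty(A)+\sum_\iota|B_\iota|^\kappa$. Taking $A=0$
shows that $g_\infty$ is finite. The same inequality shows that it is continuous
in $A$, uniformly in $r$ and $q$.

Next, $\log\nm Z_r$ is Lipschitz in $1/r$, with constant the logarithm of the
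dimension. So for $A\ne0$, the function $n^{-1}\log\nm{\Phi_A\on}_{r\to q}$ is
Lipschitz in $1/r$ and $1/q$, with constants $\log d$ and $\log d'$ for every
$n$. It follows that $\nm{\Phi_A}^\reg_{r\to q}$ is jointly continuous in
$(A,1/r,1/q)$.

On the compact set $\{\nm A_2=1\}\times[0,1/\kappa]^2$, the positive continuous
functions $\nm{\Phi_A\on}_{r\to q}^{1/n}$ increase along $n=2^k$ to this
continuous limit. By Dini's theorem, their ratios to the limit tend to one
uniformly. Homogeneity extends the bound to all $A$.
\end{proof}

King proved the case $r=1$ of the first part of the next lemma \cite{K03}, and he
conjectured the case $r=2<q$ \cite[Remark~1]{K13}. The proof below applies his
inequality twice. The second part is a routine use of convex duality.

\begin{lemma}\label{lem:mult}
Let $\Phi$ and $\Psi$ be CP maps, and let $r\in[1,\infty]$. Then
$\nm{\Phi\otimes\Psi}_{r\to q}=\nm\Phi_{r\to q}\nm\Psi_{r\to q}$ in each of the
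following cases: (i) $\Phi$ is entanglement breaking and $q\in[1,\infty]$;
(ii) $q\in(0,1)$.
\end{lemma}

\begin{proof}
Product inputs give ``$\ge$''. For (i), we use King's inequality: for
$R_k,Z_k\ge0$ and $p\ge1$,
\begin{equation}\label{eq:king}
\Big\Vert\sum_kR_k\otimes Z_k\Big\Vert_p\le\Big\Vert\sum_kR_k\Big\Vert_p\max_k\nm{Z_k}_p .
\end{equation}
To recall its proof, let $A=\sum_kR_k^{1/2}\otimes\langle k|$. The operator on
the left is the image of $\sum_kI\otimes|k\rangle\langle k|\otimes Z_k$ under
$\Gamma_{A\otimes I}$. By the Lieb--Thirring inequality, the trace of its $p$th
power is at most
\begin{equation}
\sum_k\Tr\{(A^\dag A)^p(I\otimes|k\rangle\langle k|)\}\Tr\{Z_k^p\}
\le\Tr\{(AA^\dag)^p\}\max_k\nm{Z_k}_p^p .
\end{equation}
Here $AA^\dag=\sum_kR_k$, and the case $p=\infty$ follows by a limit.

Now let $\Phi(\cdot)=\sum_k\Tr\{M_k\,\cdot\}R_k$, let $Z\ge0$, and put
$Z_k=\Tr_1\{(M_k\otimes I)Z\}$. Move the scalars $\nm{Z_k}_r$ to the first tensor
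factor and apply \eqref{eq:king}:
\begin{equation}
\nm{(\Phi\otimes\Psi)(Z)}_q=\Big\Vert\sum_kR_k\otimes\Psi(Z_k)\Big\Vert_q
\le\nm\Psi_{r\to q}\Big\Vert\sum_k\nm{Z_k}_rR_k\Big\Vert_q .
\end{equation}
Choose $C\ge0$ with $\nm C_{q'}=1$ that attains the last norm by duality.
Likewise choose $C_k\ge0$ with $\nm{C_k}_{r'}=1$ and $\Tr\{C_kZ_k\}=\nm{Z_k}_r$.
Then H\"older's inequality and \eqref{eq:king} give
\begin{equation}
\Big\Vert\sum_k\nm{Z_k}_rR_k\Big\Vert_q
=\Tr\Big\{Z\sum_k\Tr\{CR_k\}M_k\otimes C_k\Big\}
\le\nm Z_r\nm{\Phi^\dag(C)}_{r'}\le\nm Z_r\nm\Phi_{r\to q}.
\end{equation}

For (ii), put $t=q/(1-q)$. For $Z\ge0$, the reverse H\"older inequality gives
$\nm Z_q=\inf_\eta\Tr\{\eta Z\}$, where $\eta$ ranges over the convex set
$\{\eta>0:\Tr\{\eta^{-t}\}\le1\}$. By the minimax theorem,
$\nm\Phi_{r\to q}=\inf_\eta\nm{\Phi^\dag(\eta)}_{r'}$. Restricting to product
operators $\eta$ for $\Phi\otimes\Psi$ gives ``$\le$''.
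\end{proof}

\section{Taylor expansions}\label{app:taylor}

Here we finish the proof of \eqref{eq:limits}. Write $a=\theta\varepsilon$, with
$\theta\in\{+1,-1\}$ fixed and $\varepsilon\searrow0$. Fix $J\in\mathbb H_{\hs}$,
$K\in\mathbb H_\sigma$, and $u,w\ge0$. In \eqref{eq:rate}, choose
\begin{equation}
S=e^{\varepsilon J/2},\qquad T=e^{\varepsilon K/2},\qquad
1/r=\varepsilon u,\qquad1/q=\varepsilon w .
\end{equation}
For small $\varepsilon$, these choices are admissible and $r,q\ge1$. Since $\N$
is entanglement breaking, Lemma~\ref{lem:mult}(i) removes the regularization for
both families. We expand the three factors in turn.

First, $SXS=\exp(\varepsilon(J+\theta G)+O(\varepsilon^2))$. The equality in
\eqref{eq:gibbs} gives
\begin{equation}\label{eq:t1}
\log\nm{SXS}_r=\varepsilon\max_\tau\left[\Tr\{\tau(J+\theta G)\}+uH(\tau)\right]+O(\varepsilon^2).
\end{equation}

For the other two factors, recall that a state $\eta$ satisfies
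$\log\nm\eta_p=-(1-1/p)H_p(\eta)$, where the R\'enyi entropy $H_p(\eta)$ is
jointly continuous in $p>0$ and $\eta$. Hence, if $Z\ge0$,
$Z=\eta+O(\varepsilon)$ and $1-1/p=O(\varepsilon)$, then
\begin{equation}\label{eq:near}
\log\nm Z_p=\log\Tr\{Z\}-(1-1/p)H(\eta)+o(\varepsilon),
\end{equation}
uniformly in $\eta$.

By duality, the middle factor equals $\max_\xi\nm{Z_\xi}_{r'}$, where $\xi$
ranges over states and $Z_\xi=S^{-1}\N(T\xi^{1-\varepsilon w}T)S^{-1}$. The
expansion
$\xi^{1-\varepsilon w}=\xi-\varepsilon w\,\xi\log\xi+O(\varepsilon^2)$ is uniform
in $\xi$, because $\sqrt x\log^2x$ is bounded on $(0,1]$. So \eqref{eq:near}
shows that the logarithm of the middle factor is
\begin{equation}\label{eq:t2}
\varepsilon\max_\xi\left[\Tr\{\xi K\}-\Tr\{\N(\xi)J\}+wH(\xi)-uH(\N(\xi))\right]+o(\varepsilon).
\end{equation}

Finally, $T^{-1}YT^{-1}=\rho+O(\varepsilon)$, and its trace is
\begin{equation}
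1+a\Tr\{\rho\log\sigma\}-\varepsilon\Tr\{\rho K\}-(b-1)H(\rho)+O(\varepsilon^2).
\end{equation}
Since $1/s=a+b-\varepsilon w$, equation \eqref{eq:near} gives
\begin{equation}\label{eq:t3}
\log\nm{T^{-1}YT^{-1}}_s
=-\varepsilon\left[\theta D(\rho\Vert\sigma)+\Tr\{\rho K\}+wH(\rho)\right]+o(\varepsilon).
\end{equation}

Replace the maximum over $\xi$ in \eqref{eq:t2} by a maximum over probability
measures $\mu$, and add \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3}. This
yields
\begin{equation}
\limsup_{\varepsilon\searrow0}\frac{\log Q_\infty}\varepsilon
\le-\theta D(\rho\Vert\sigma)+\inf_{J,K,u,w}\max_{\tau,\mu}\mathcal L,
\end{equation}
where
\begin{multline}
\mathcal L\equiv\theta\Tr\{\tau G\}+\Tr\{(\tau-\N(\bar\xi))J\}+\Tr\{(\bar\xi-\rho)K\}\\
+u\left[H(\tau)-\mathbb E_\mu H(\N(\xi))\right]+w\left[\mathbb E_\mu H(\xi)-H(\rho)\right].
\end{multline}
The pairs $(\tau,\mu)$ form a compact convex set, with the weak topology on
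measures. The function $\mathcal L$ is continuous and concave on this set, and it
is affine in $(J,K,u,w)$. After exchanging the two optimizations, the infimum
imposes exactly the conditions \eqref{eq:acc}. Since
$\varepsilon^{-1}\log Q_\infty=-\theta\Delta^\reg_\alpha$, we conclude that
\begin{equation}
\limsup_{\varepsilon\searrow0}\left(-\theta\Delta^\reg_\alpha\right)
\le\max_{\tau\text{ accessible}}\theta\left[\Tr\{\tau G\}-D(\rho\Vert\sigma)\right].
\end{equation}
For $\theta=1$ this reads
$\liminf_{\alpha\nearrow1}\Delta^\reg_\alpha\ge\Delta_-$, and for $\theta=-1$ it
reads $\limsup_{\alpha\searrow1}\Delta^\reg_\alpha\le\Delta_+$. Together with the
bounds already proved, this gives \eqref{eq:limits}.

\begin{thebibliography}{JRSWW18}

\bibitem[A90]{A90} H.~Araki. On an inequality of Lieb and Thirring.
\emph{Lett. Math. Phys.} 19:167--170, 1990.

\bibitem[AG76]{AG76} R.~Ahlswede and P.~G\'acs. Spreading of sets in product
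spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.}
4:925--939, 1976.

\bibitem[BSW15]{BSW15} M.~Berta, K.~P. Seshadreesan, and M.~M. Wilde. R\'enyi
generalizations of the conditional quantum mutual information.
\emph{J. Math. Phys.} 56:022205, 2015. arXiv:1403.6102.

\bibitem[DW16]{DW16} F.~Dupuis and M.~M. Wilde. Swiveled R\'enyi entropies.
\emph{Quantum Inf. Process.} 15:1309--1345, 2016. arXiv:1506.00981. Numbered
references are to the arXiv version.

\bibitem[FW07]{FW07} M.~Fukuda and M.~M. Wolf. Simplifying additivity problems
using direct sum constructions. \emph{J. Math. Phys.} 48:072101, 2007.

\bibitem[FW20]{FW20} C.~Franks and M.~Walter. Minimal length in an orbit closure
as a semiclassical limit. arXiv:2004.14872, 2020.

\bibitem[GBT26]{GBT26} I.~George, M.~Berta, and M.~Tomamichel. R\'enyi quantum
conditional mutual information. arXiv:2612.34883, 2026.

\bibitem[H02]{H02} M.~Hayashi. Optimal sequence of quantum measurements in the
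sense of Stein's lemma in quantum hypothesis testing. \emph{J. Phys. A}
35:10759, 2002.

\bibitem[HW08]{HW08} P.~Hayden and A.~Winter. Counterexamples to the maximal
$p$-norm multiplicativity conjecture for all $p>1$. \emph{Commun. Math. Phys.}
284:263--280, 2008.

\bibitem[JRSWW18]{JRSWW18} M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and
A.~Winter. Universal recovery maps and approximate sufficiency of quantum
relative entropy. \emph{Ann. Henri Poincar\'e} 19:2955--2978, 2018.
arXiv:1509.07127.

\bibitem[K03]{K03} C.~King. Maximal $p$-norms of entanglement breaking channels.
\emph{Quantum Inf. Comput.} 3:186--190, 2003. arXiv:quant-ph/0212057.

\bibitem[K13]{K13} C.~King. Multiplicativity of superoperator norms for some
entanglement breaking channels. arXiv:1310.5990, 2013.

\bibitem[Ku03]{Ku03} G.~Kuperberg. The capacity of hybrid quantum memory.
\emph{IEEE Trans. Inf. Theory} 49:1465--1473, 2003.

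\bibitem[PW78]{PW78} W.~Pusz and S.~L. Woronowicz. Passive states and KMS states
for general quantum systems. \emph{Commun. Math. Phys.} 58:273--290, 1978.

\bibitem[R61]{R61} A.~R\'enyi. On measures of entropy and information.
\emph{Proc. Fourth Berkeley Symp. Math. Statist. Probab.} 1:547--561, 1961.

\bibitem[RAW26]{RAW26} R.~Rubboli, A.~Arqand, and M.~M. Wilde. Log-Euclidean
R\'enyi conditional mutual information. arXiv:2609.34699, 2026.

\bibitem[S58]{S58} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}
8:171--176, 1958.

\bibitem[SBT17]{SBT17} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace
inequalities. \emph{Commun. Math. Phys.} 352:37--58, 2017. arXiv:1604.03023.

\bibitem[SBW15]{SBW15} K.~P. Seshadreesan, M.~Berta, and M.~M. Wilde. R\'enyi
squashed entanglement, discord, and relative entropy differences.
\emph{J. Phys. A} 48:395303, 2015. arXiv:1410.1443.

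\bibitem[SOF17]{SOF17} C.~Sparaciari, J.~Oppenheim, and T.~Fritz. Resource theory
for work and heat. \emph{Phys. Rev. A} 96:052112, 2017.

\bibitem[W16]{W16} M.~M. Wilde. Monotonicity of $p$-norms of multiple operators
via unitary swivels. arXiv:1610.01262, 2016.

\end{thebibliography}
\end{document}
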